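# The Worst-Case Delay Margin of the Event-Triggered Zero-Gradient-Sum Algorithm on Switching Balanced Digraphs Is Quadratic in the Threshold Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye (2022) gave a sufficient condition for convergence of an event-triggered zero-gradient-sum algorithm with time-varying delay over switching, strongly connected, balanced digraphs. We determine how far such a condition can be improved uniformly over network sizes and state dimensions. Let $\beta$ bound the relative triggering thresholds, let $\Delta$ bound the in-degrees, and let $\gamma$ be the gain and $m$ the convexity parameter. Suppose that the dwell time is at least $\kappa$ times the delay bound. For fixed $\kappa\ge0$, as $\beta\Delta\uparrow1/2$, the worst-case delay margin is

$$(1+o(1))\,\max\{1,\kappa\}\,(1-2\beta\Delta)^2\,\frac{m}{\gamma\Delta}.$$

It has the same order throughout $0<\beta\Delta<1/2$. On a fixed graph the margin is at least linear in $1-2\beta\Delta$, so switching changes the exponent. Sharpness is proved by constructing unbounded executions on large networks, with planar quadratic costs, constant delay and periodic switching.

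## Keywords

Distributed Convex Optimization, Zero-Gradient-Sum Algorithm, Event-Triggered Communication, Delay Margin, Switching Topologies, Dwell Time

## 1. Introduction

In distributed convex optimization, $N$ agents with private costs $f_i:\mathbb R^n\to\mathbb R$ exchange messages in order to find

$$x^*=\arg\min_x\sum_{i=1}^N f_i(x).\tag{1}$$

The zero-gradient-sum (ZGS) algorithm of Lu and Tang [1] starts each agent at its own minimizer and drives the agents to agreement while the local gradients sum to zero. It has been extended to event-triggered communication on digraphs [2], to delays with switching [3], to event triggering with time-varying topologies [4], and to event triggering with delays [5] [6].

Ye [7] treated event triggering, delay and switching together. The sufficient condition in [7] involves the algebraic connectivity. On a directed cycle with unit weights, it forces both the threshold and the delay to be $O(N^{-2})$. It leaves open what the true limits are.

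Bounds that do not depend on $N$ are known for related problems. For consensus without delay, Nowzari and Cortés [8] allow a threshold that corresponds to $\beta\Delta<1/2$ for an agent with one neighbor of weight $\Delta$. They also prove an additive trade-off between threshold and sampling period on a fixed graph. Without event triggering, the condition that delay times coupling strength be below $1/2$ goes back to car-following theory [9]. Proskurnikov and Mazo [10] prove it for fixed strongly connected digraphs by input-feedforward passivity, a tool that is applied to event-triggered optimization in [11].

These results suggest the condition $\beta\Delta+\gamma\Delta d/m<1/2$ for the algorithm of [7], where $d$ bounds the delay. We show that this condition is sufficient on a fixed graph and fails under switching. The contributions are as follows.

1) We give an explicit convergence condition for switching, strongly connected, balanced digraphs. It involves neither $N$, nor the algebraic connectivity, nor the derivative of the delay (Theorem 1).

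2) For $\beta\Delta$ slightly below $1/2$, we construct unbounded executions in dimension two that match this condition to leading order (Theorem 2). Every broadcast in them is generated by the triggering rule itself.

3) We deduce the order of the worst-case delay margin for all $0<\beta\Delta<1/2$, and its exact leading constant as $\beta\Delta\uparrow1/2$, for each fixed ratio of dwell time to delay (Theorem 3). We know of no earlier result of this kind.

Section 2 contains preliminaries, Section 3 the theorems and proofs, and Section 4 a numerical comparison. Section 5 concludes.

**Notations:** $|\cdot|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, and $\mathrm i=\sqrt{-1}$. The projection $\Pi$ subtracts from each block of a vector the average of all its blocks. Matrices act blockwise on stacked vectors. The indicator of a set $B$ is $1_B$.

## 2. Problem Description and Preliminaries

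A digraph has weights $a_{ij}\ge0$ for $i\ne j$, and agent $i$ *listens to* $j$ if $a_{ij}>0$. The in-degree of $i$ is $\sum_ja_{ij}$, and the Laplacian is given by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. The graph is *balanced* if $\mathbf 1^TL=0$.

We use two standard facts. The second is a special case of Halanay's inequality [12].

**Lemma 1.** *For a balanced digraph with in-degrees at most $1$, the matrix $P=I-L$ satisfies $|Px|\le|x|$, and $x^TLx\ge\frac12|Lx|^2$. If the graph is strongly connected, then $x^TLx\ge\lambda_0|\Pi x|^2$ for some $\lambda_0>0$.*

**Proof.** $P$ is doubly stochastic, so $|Px|\le|x|$. The second claim follows from

$$2x^T(I-P)x=|(I-P)x|^2+|x|^2-|Px|^2,\tag{2}$$

and the third from $2x^TLx=\sum_{i,j}a_{ij}|x_i-x_j|^2$. ∎

**Lemma 2.** *Let $0<\delta\le1/4$ and $C\ge0$. Let $W\ge0$ be Lipschitz on an interval starting at $0$, with $W(t)\le2$ for $t\le2\delta$ and*

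$$\dot W(t)\le-\tfrac12W(t)+\tfrac14\max_{[t-2\delta,t]}W+C\quad\text{for a.e. }t\ge2\delta.$$

*Then $W(t)\le3e^{-t/8}+4C$.*

**Proof.** The bound is strict for $t\le 2\delta$. Since $-\frac12+\frac14e^{1/16}<-\frac18$, the difference between $W$ and the bound would be decreasing just before a first time of equality. This is impossible. ∎

## 3. Main Results

**Assumption 1.** The switching signal $\sigma$ is right-continuous and has finitely many switches on bounded intervals. It selects from a finite family of strongly connected balanced digraphs with in-degrees at most $\Delta$.

**Assumption 2.** Each $f_i$ is twice continuously differentiable, and $\nabla^2f_i\ge mI$ with $m>0$.

**Assumption 3.** The delay $\tau(t)\in[0,d]$ is measurable, where $d>0$. Consecutive switches are at least $\kappa d$ apart, where $\kappa\ge0$.

Let $\hat x_i(t)$ be the latest broadcast state of agent $i$, with $\hat x_i(t)=x_i(0)$ for $t\le0$. Put $e_i=\hat x_i-x_i$. The algorithm of [7] is

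$$\nabla^2f_i(x_i)\,\dot x_i=-\gamma\big(L_{\sigma(t)}\hat x(t-\tau(t))\big)_i,\qquad x_i(0)=\arg\min f_i.\tag{3}$$

Agent $i$ broadcasts as soon as

$$|e_i(t)|^2\ge\beta_i^2\,\big|(L_{\sigma(t)}\hat x(t))_i\big|^2+ce^{-2\alpha t},\tag{4}$$

where $c,\alpha>0$ and $0<\beta_i\le\beta$. As in [7], the trigger uses the undelayed broadcast values. All agents satisfying (4) at an instant broadcast simultaneously, and the test is repeated until no agent satisfies it. Thus $\hat x$ is right-continuous.

Define

$$b=\beta\Delta,\qquad\delta=\frac{\gamma\Delta d}{m},\qquad s=1-2b,\qquad\bar\kappa=\max\{1,\kappa\}.$$

We call $s$ the *threshold slack*. After rescaling weights, costs and time, we may and do assume in all proofs that $\gamma=\Delta=m=1$. Then $\beta=b$ and $d=\delta$.

**Definition 1.** The triple $(b,\delta,\kappa)$ is *admissible* if $x_i(t)\to x^*$ for all $i$ in every instance of (3)–(4) that has these parameters and satisfies Assumptions 1–3. Here $N,n,c,\alpha$ are arbitrary. The *worst-case delay margin* $\delta^*(b,\kappa)$ is the supremum of the admissible $\delta$.

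**Remark 1.** If $\delta$ is inadmissible, so is every $\delta'>\delta$. To see this, multiply the costs by $\delta'/\delta$, keep $m$, and stretch time by the same factor.

### 3.1. A Sufficient Condition

**Theorem 1.** *Under Assumptions 1–3, the execution exists for all time, is unique, and has no Zeno behavior. It satisfies $x_i(t)\to x^*$ for all $i$ in each of the following cases.*

*(i) With $\rho=\sqrt\delta+\delta$,*

$$2b+2\delta+2b\rho\sqrt{1/\bar\kappa+4\delta}+4\rho^2<1.\tag{5}$$

*(ii) The graph is fixed and $b+\delta<1/2$.*

The Lyapunov function below comes from [1], and case (ii) is a routine passivity argument in the style of [8] [10]. The new estimates are in Steps 2 and 3.

**Proof.** Put $r=t-\tau(t)$ and $u(t)=L_{\sigma(t)}\hat x(r)$. For negative times set $x=x(0)$ and $u=e=0$.

*Step 1: existence.* We have $\frac{d}{dt}\nabla f_i(x_i)=-u_i$, and $\nabla f_i$ is a diffeomorphism with a $1$-Lipschitz inverse. This determines $x$ up to the next event and gives $|\dot x_i|\le|u_i|$. By Gronwall's inequality, $x$ and $u$ are bounded on bounded intervals. Between two of its events in $[0,t]$, an agent travels at least $\sqrt c\,e^{-\alpha t}$, so events cannot accumulate. Balance gives $\sum_i\nabla f_i(x_i(t))=0$ for all $t$.

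*Step 2: a pointwise estimate.* Define

$$w=\hat x(r)-x(t),\qquad J=\hat x(t)-\hat x(r),\qquad g_i=\max\{|e_i|,|w_i|\}.$$

Let $D_i(t)=\int_{t-\delta}^t|u_i|$. Let $S_i(t)^2$ be the sum of the squared sizes of the jumps of $\hat x_i$ in $(t-\delta,t]$, and put $R_i=S_i+D_i$.

If agent $i$ has no event in $(r,t]$, then $J_i=0$ and $w_i=e_i$. If it has one, separating the first jump from the later motion of $x_i$ gives

$$|J_i|\le R_i,\qquad|w_i|\le R_i,\qquad|e_i|\le D_i.\tag{6}$$

Let $B$ be the set of times $t$ for which $(t-\delta,t]$ contains a switch. Put $\varphi(t)=\sqrt c\,e^{-\alpha(t-\delta)}$ and $P=I-L_{\sigma(t)}$. There are three cases.

- If $t\notin B$, the trigger at time $r$ gives $|e_i(r)|\le b|u_i(t)|+\varphi$. Since $w_i=e_i(r)+x_i(r)-x_i(t)$, we get $g_i\le b|u_i|+D_i+\varphi$.
- If $t\in B$ and agent $i$ has no event in $(r,t]$, then $(L_{\sigma(t)}\hat x(t))_i=u_i-(PJ)_i$. Hence $g_i=|e_i|\le b|u_i|+b|(PJ)_i|+\varphi$.
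- Otherwise, $g_i\le R_i$ by (6).

In every case,

$$g_i^2\le g_i\big(b|u_i|+D_i+\varphi\big)+1_B\big(b|e_i||(PJ)_i|+R_i^2\big).$$

Let $\|\cdot\|$ be the $L^2$ norm on an arbitrary interval $[0,t_1]$. We have $\|D\|\le\delta\|u\|$ and $|PJ|\le|J|\le|R|$. Summing over $i$ and integrating therefore gives

$$\|g\|^2\le\big((b+\delta)\|u\|+C_0\big)\|g\|+b\|1_Be\|\,\|R\|+\|R\|^2,\tag{7}$$

where $C_0$ does not depend on $t_1$.

*Step 3: jumps and switches.* Between events, $\frac{d}{dt}|e_i|^2\le2|e_i||u_i|$. At an event, $e_i$ is reset to zero and $\hat x_i$ jumps by the amount of the error. So the squared jumps in $[0,t_1]$ sum to at most $2\|e\|\|u\|$. Each jump contributes to $S$ for a time at most $\delta$, and hence

$$\|R\|\le\sqrt{2\delta\|e\|\|u\|}+\delta\|u\|.\tag{8}$$

We also have

$$\|1_Be\|^2\le\|e\|^2/\bar\kappa+2\delta\|e\|\|u\|.\tag{9}$$

This is trivial for $\kappa\le1$. For $\kappa>1$, put $T=\kappa\delta$. Averaging $|e(t)|^2\le|e(t')|^2+2\int_{t'}^t|e||u|$ over $t'\in[t-T,t]$ gives

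$$|e(t)|^2\le\int_{t-T}^t\big(|e|^2/T+2|e||u|\big).$$

By the dwell-time assumption, $B$ meets each interval of length $T$ in measure at most $\delta$. Integrating over $t\in B\cap[0,t_1]$ proves (9).

Now define

$$F(\mu)=\mu(b+\delta)+b\sqrt{1/\bar\kappa+2\mu\delta}\,\big(\sqrt{2\mu\delta}+\mu\delta\big)+\big(\sqrt{2\mu\delta}+\mu\delta\big)^2.$$

Condition (5) says that $F(2)<1$. In case (ii), $B$ is empty, the last two terms of (7) can be dropped, and we use $F(\mu)=\mu(b+\delta)$ instead.

Choose $\mu>2$ with $F(\mu)<1$. If $\|u\|\le\mu\|g\|$, then (7)–(9) and $\|e\|\le\|g\|$ give $\|g\|^2\le F(\mu)\|g\|^2+C_0\|g\|$. Thus, whether or not $\|u\|\le\mu\|g\|$,

$$\|w\|\le\|g\|\le\|u\|/\mu+C_1,\qquad C_1=\frac{C_0}{1-F(\mu)}.\tag{10}$$

*Step 4: convergence.* Let

$$V=\sum_i\big(f_i(x^*)-f_i(x_i)-\nabla f_i(x_i)^T(x^*-x_i)\big)\ge\tfrac12\sum_i|x_i-x^*|^2.$$

Since $\sum_iu_i=0$,

$$\dot V=-x^Tu=-\hat x(r)^TL_{\sigma(t)}\hat x(r)+w^Tu.$$

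By (10),

$$V(t_1)+\int_0^{t_1}\hat x(r)^TL_{\sigma(t)}\hat x(r)\,dt\le V(0)+\|u\|^2/\mu+C_1\|u\|.$$

By Lemma 1, the integral is at least $\|u\|^2/2$. As $\mu>2$, the quantities $\|u\|$, $\|w\|$, $V(t_1)$ and the integral are bounded independently of $t_1$.

Lemma 1 now gives $\Pi\hat x(r)\in L^2(0,\infty)$, and so $\Pi x\in L^2(0,\infty)$. Since also $\dot x\in L^2(0,\infty)$, we obtain $\Pi x\to0$. Every limit point of the bounded trajectory is therefore a consensus state with zero gradient sum. Its common value is $x^*$. ∎

**Remark 2.** Suppose that (3) is modified to use the delayed weights $L_{\sigma(t-\tau(t))}$, with $\sigma(t)=\sigma(0)$ for $t<0$. Then the first case of Step 2 applies at all times, and $b+\delta<1/2$ suffices for every $\kappa\ge0$.

### 3.2. Unbounded Executions

For small $\delta$, condition (5) reads $s>\sqrt{\delta/\bar\kappa}+O(\delta)$. The next theorem shows that both the square root and its coefficient are necessary. It is stated in normalized units.

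**Theorem 2.** *For each $\kappa\ge1$ there are $C,\varepsilon_0>0$ with the following property. Suppose that*

$$0<\varepsilon\le\varepsilon_0,\qquad\delta=\kappa\varepsilon^2,\qquad0<s\le\varepsilon-C\varepsilon^2.\tag{11}$$

*For any $c,\alpha>0$, there is an instance satisfying Assumptions 1–3 in which $|x(t)|$ is unbounded. It has costs $f_i(x)=\frac12|x-x_i(0)|^2$ on $\mathbb R^2$, thresholds $\beta_i=b$, constant delay $\delta$, and a periodic switching signal.*

The mechanism is as follows. An agent is connected to a neighbor that has just broadcast. Its trigger sees the new value while its motion still uses the old one, so it tolerates an unusually large error for its speed. Its own broadcast then helps another agent in the same way, and we arrange these interactions along a tree.

Each vertex of the tree will be a ring of agents on a circle, like the waves on a circular road in car-following models [9] [10]. We first design the rotations of the rings and then show that (3)–(4) follows the design.

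**The nominal schedule.** In this construction and in Lemma 3, the $O(\cdot)$ constants depend only on $\kappa$. Assume that $0<s\le\varepsilon$ and that $\varepsilon$ is small. In particular, $\delta\le1/4$. Put

$$T=\kappa\delta=\kappa^2\varepsilon^2,\qquad\eta=\varepsilon\delta,\qquad b'=b-\varepsilon^2,\qquad\psi=\kappa\varepsilon(1-2\varepsilon),$$

$$h=T-(\delta-\eta)\psi,\qquad\lambda=1-h/b'\in(0,1).$$

Choose an integer $K\ge1$ with $\lambda^{2K}\le T^2$. Let $\mathcal P$ be the complete $K$-ary tree of depth $\ell\ge1$, where $\ell$ is chosen below.

Each vertex has an *amplitude*, and the root has amplitude $1$. For a non-leaf vertex of amplitude $a$, put

$$E_k=\lambda^{K-k}\Big(1-\frac{T-\eta}{b}\Big)a,\qquad U_k=E_k/b'\qquad(0\le k\le K).$$

Give its $k$th child the amplitude $\psi U_k$, for $1\le k\le K$. Note that $E_k-E_{k-1}=hU_k$. For a leaf of amplitude $a$, put $E_0=(1-(T-\eta)/b)a$.

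Divide time into steps of length $T$. In each step, vertex $p$ has a partner $\pi(p)$ and a real offset $o_p$, where $\pi$ is an involution of $\mathcal P$. We define phases $Y_p$ and held phases $\hat Y_p$, zero for $t\le0$, with

$$\dot Y_p=o_p+\hat Y_{\pi(p)}(t-\delta)-\hat Y_p(t-\delta).\tag{12}$$

Call $Y_p-\hat Y_p$ the *nominal error* and $b|o_p+\hat Y_{\pi(p)}(t)-\hat Y_p(t)|$ the *nominal threshold*. A vertex of amplitude $a$ performs the following steps consecutively. Its held phase changes only where stated.

1. **Launch.** The vertex is its own partner, with offset $E_0/T$. Its error grows from $0$ to $E_0$, below the threshold $bE_0/T$.

2. **Assisted steps $k=1,\dots,K$** (omitted for leaves). Its partner is its $k$th child, which is in its helping step, and its offset is $(1-\psi)U_k$. The child's held phase jumped from $0$ to $\psi U_k$ a time $\eta$ before this step. So the threshold is $bU_k$, while the speed is $(1-\psi)U_k$ for a time $\delta-\eta$ and $U_k$ afterwards. The error grows by $hU_k$, from $E_{k-1}$ to $E_k=b'U_k<bU_k$.

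3. **Firing.** The vertex is its own partner, with offset $a/b$. The error reaches the threshold $a$ a time $\eta$ before the end of the step. At that moment $\hat Y_p$ is set to $a$. The error then grows to $\eta a/b<a$.

4. **Helping** (omitted for the root). Its partner is its parent, whose held phase is $0$, and its offset is $2a$. The threshold is $ba$. The speed is first $2a$ and then $a$, so the error is at most $(\eta/b+2T)a<ba$.

In all other steps the vertex is **idle**: it is its own partner, has offset $0$, and has $\hat Y_p=Y_p$ from the start of the step.

The timing of the root determines all other timings. Start the root late enough that no vertex starts before time $0$. End the schedule at a time $H$, after one step in which every vertex is idle.

**Lemma 3.** *For suitable $C$ and $\varepsilon_0$ in (11), and for $\ell$ large enough,*

$$G:=\sum_{p\in\mathcal P}\int_0^H\Big[\big(Y_p(t)-\hat Y_p(t-\delta)\big)\dot Y_p-\tfrac12\dot Y_p^2\Big]dt>0.$$

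**Proof.** Each $Y_p$ is nondecreasing, and $\hat Y_p(t-\delta)$ is an earlier value of it. So the first term of the integrand is nonnegative. Until the vertex fires, this term equals $Y_p\dot Y_p$. A vertex of amplitude $a$ therefore contributes at least $\frac12(a^2-\int\dot Y_p^2)$.

For a non-leaf vertex, summing a geometric series gives

$$Z:=\sum_{k=1}^KU_k^2\le\frac{a^2}{b'^2(1-\lambda^2)}=\frac{a^2}{h(2b'-h)}.$$

The parameters satisfy

$$\frac hT=1-\varepsilon+O(\varepsilon^2),\qquad2b'-h=1-s+O(\varepsilon^2),\qquad\frac{(\delta-\eta)\psi(1-\psi)}h=\varepsilon+O(\varepsilon^2).$$

The integral of $\dot Y_p^2$ over the assisted steps is

$$Z\big[T-(\delta-\eta)(2\psi-\psi^2)\big]=Z\big[h-(\delta-\eta)\psi(1-\psi)\big]\le a^2\big(1+s-\varepsilon+O(\varepsilon^2)\big).$$

The launch, firing and helping steps add at most $Ta^2$, $Ta^2/b^2$ and $4Ta^2$, respectively. Thus

$$\int\dot Y_p^2\le a^2(1+s-\varepsilon+C'\varepsilon^2),$$

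with $C'$ depending only on $\kappa$. Take $C=C'+1$. Then each non-leaf vertex contributes at least $\varepsilon^2a^2/2$ to $G$.

The ratio $\nu=\psi^2Z/a^2$ is the same for all non-leaf vertices. Since $\psi^2=T(1-2\varepsilon)^2$ and $s\le\varepsilon$,

$$\nu\le\frac{(1-2\varepsilon)^2}{(1-\varepsilon)(1-s)}+O(\varepsilon^2)\le1-2\varepsilon+O(\varepsilon^2)<1.$$

The squared amplitudes of the leaves sum to $\nu^\ell$. A leaf has

$$\int\dot Y_p^2\le a^2(1/T+T/b^2+4T)\le2a^2/T.$$

Therefore $G\ge\varepsilon^2/2-\nu^\ell/T$, which is positive for large $\ell$. ∎

**The network.** From now on the schedule is fixed, and constants may depend on it. Identify $\mathbb R^2$ with $\mathbb C$. For small $\theta>0$, let $M=\lceil\theta^{-2}\rceil$ and $\omega=\exp(2\pi\mathrm i/M)$. The agents are the pairs $(p,k)\in\mathcal P\times\mathbb Z_M$.

All our graphs have Laplacians of the form

$$L=I-(1-\theta^3)P'-\theta^3\mathbf 1\mathbf 1^T/N,\tag{13}$$

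where $P'$ is doubly stochastic and invariant under the common shift $k\mapsto k+1$. These graphs are strongly connected and balanced, with in-degrees at most $1$.

Take $x_{p,k}(0)=A_0\omega^k$ with $A_0=\sqrt c\,\theta^{-2}$, so that $x^*=0$. By symmetry and uniqueness,

$$x_{p,k}(t)=\omega^k\xi_p(t),\qquad\hat x_{p,k}(t)=\omega^k\hat\xi_p(t)$$

at all times. On such states the last term of (13) vanishes, and $P'$ acts on $\xi$ as a matrix $Q$. Thus

$$\dot\xi(t)=-\big(I-(1-\theta^3)Q\big)\hat\xi(t-\delta).\tag{14}$$

To run a step of the schedule, let $P'$ be the permutation in which $(p,k)$ listens to $(\pi(p),k+n_p)$. Here $n_p$ is a nearest integer to $M\theta o_p/(2\pi)$. Then $Q$ is unitary, and

$$(Q\xi)_p=\omega^{n_p}\xi_{\pi(p)},\qquad\omega^{n_p}=1+\mathrm i\theta o_p+O(\theta^2).$$

Given a time $t_0$, let $A$ be the mean of the $\xi_p(t_0)$. If $A\neq0$, define $y$ and $\hat y$ by

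$$\xi_p=A(1+\mathrm i\theta y_p),\qquad\hat\xi_p=A(1+\mathrm i\theta\hat y_p).\tag{15}$$

We call the state *$(A,\zeta)$-aligned at $t_0$* if $|A|\ge A_0$, $|y(t_0)|\le\zeta$, and $|\hat y|\le\zeta$ on $[t_0-\delta,t_0)$. The initial state is $(A_0,0)$-aligned.

After running the schedule, we rename agent $(p,k)$ as $(p,k+l_p)$, where $l_p$ is a nearest integer to $M\theta Y_p(H)/(2\pi)$. This multiplies $\xi_p$ and $\hat\xi_p$ by $\omega^{-l_p}$. Later graphs refer to the new names.

**Lemma 4.** *There is $\zeta\in(0,1]$ such that the following holds for all small $\theta$. Running the schedule from an $(A,\zeta)$-aligned state and renaming produces an $(A_1,1)$-aligned state with*

$$|A_1|^2\ge\big(1+\theta^2G/|\mathcal P|\big)|A|^2.$$

**Proof.** Measure time from $t_0$. Write $o(1)$ for quantities that tend to zero as $(\theta,\zeta)\to0$, uniformly over aligned states and over $t_0$.

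Substituting (15) into (14) gives

$$\dot y_p=o_p+\hat y_{\pi(p)}(t-\delta)-\hat y_p(t-\delta)+O\big(\theta(1+|\hat y(t-\delta)|)\big).\tag{16}$$

Each held value is either initial data or an earlier value of $y_p$. By Gronwall's inequality, $y$ and $\hat y$ are bounded on $[0,H]$, so the remainder in (16) is $O(\theta)$.

The absolute term of (4), divided by $\theta^2|A|^2$, is at most $\theta^2$. Hence ring $p$ broadcasts when $|y_p-\hat y_p|$ reaches or exceeds a threshold equal to

$$b\,|o_p+\hat y_{\pi(p)}(t)-\hat y_p(t)|+O(\theta).\tag{17}$$

We prove by induction over the steps that $y=Y+o(1)$ uniformly, and that $\hat y=\hat Y+o(1)$ uniformly outside intervals of length $o(1)$ around the nominal firing times. Those times lie in the interiors of steps, so the comparison holds just before each switch. There are three kinds of step.

- *Idle ring.* By (16), $\dot y_p=O(\theta)$, whatever events occur. The threshold (17) is $O(\theta)$. So, once the events at the start of the step have been processed, $\hat y_p=y_p+O(\theta)$ throughout the step.

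- *Launch or firing.* Here $\pi(p)=p$, so $\dot y_p=o_p+O(\theta)$ and the threshold is $bo_p+O(\theta)$, whatever events occur. During a launch, the nominal error stays a fixed distance below the threshold, so there is no event. During firing, it crosses the threshold at positive speed. The first event therefore occurs within $o(1)$ of the nominal time and sets $\hat y_p=a+o(1)$. There is no second event, because $\eta a/b<a$.

- *A parent and its helping child.* Equations (16) and (17) for this pair involve no other ring, apart from the bounded remainder. Until the first event of either ring in this step, both held values are frozen. Their errors and thresholds are then within $o(1)$ of the nominal ones. Both nominal errors stay a fixed distance below their thresholds, including at the start of the step. So neither ring has an event.

This completes the induction.

Put $X=\hat\xi(t-\delta)$. Since $Q$ is unitary, (2) and (14) give

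$$\operatorname{Re}\langle X,\dot\xi\rangle=-\tfrac12|\dot\xi|^2-\tfrac12\big(1-(1-\theta^3)^2\big)|X|^2.$$

Adding $\operatorname{Re}\langle\xi-X,\dot\xi\rangle$ and using (15), we get

$$\frac12\frac{d}{dt}|\xi|^2=\theta^2|A|^2\Big[\operatorname{Re}\langle y(t)-\hat y(t-\delta),\dot y\rangle-\tfrac12|\dot y|^2+O(\theta)\Big].$$

The induction and (16) show that $\hat y-\hat Y$ and $\dot y-\dot Y$ are $o(1)$ in $L^2$. Also $|\xi(0)|^2\ge|\mathcal P||A|^2$. Integration therefore yields

$$|\xi(H)|^2\ge|A|^2\big(|\mathcal P|+\theta^2(2G+o(1))\big).$$

The last step is idle for all rings and has length $T\ge\delta$. After renaming, every $\xi_p$ and $\hat\xi_p$ equals $A(1+\theta\,o(1))$ throughout that step. Hence $|\Pi\xi(H)|^2=\theta^2|A|^2o(1)$, and the new mean satisfies

$$|\mathcal P||A_1|^2=|\xi(H)|^2-|\Pi\xi(H)|^2\ge|A|^2\big(|\mathcal P|+\theta^2(2G+o(1))\big).$$

Since $G>0$, both claims follow for small $\zeta$ and $\theta$. ∎

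**Proof of Theorem 2.** Fix $\zeta$ from Lemma 4. We restore $\zeta$-alignment with a loss that is negligible compared with the gain in that lemma.

Choose a multiple $H'\ge2\delta$ of $T$ with $4e^{-(H'-\delta)/8}\le\zeta/2$. For a time $H'$, use the graph (13) with

$$(P'x)_{p,k}=\frac12x_{p,k}+\frac1{2|\mathcal P|}\sum_qx_{q,k}.$$

Then $Q=I-\Pi/2$. Use the coordinates (15) with $A_1$ in place of $A$, and measure time from the start of this phase. As before, $y$ and $\hat y$ are bounded on $[0,H']$ uniformly in $\theta$. Equations (14) and (4) give

$$\dot y=-\tfrac12\Pi\hat y(t-\delta)+O(\theta^2),\qquad|\hat y-y|\le\tfrac14|\hat y|+O(\theta).$$

The mean of $y$ starts at zero and so remains $O(\theta^2)$. The second inequality implies

$$|\hat y-y|\le\tfrac13|y|+O(\theta),\qquad|\hat y|\le\tfrac43|y|+O(\theta).\tag{18}$$

Let $W_0$ be the larger of $1$ and $\max_{[0,2\delta]}|y|$. Then $W_0\le1+\frac43\delta W_0+O(\theta)$. Since $\delta\le1/4$, we get $W_0\le2$ for small $\theta$.

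For $t\ge2\delta$, write

$$\dot y=-\tfrac12y(t)+\tfrac12\int_{t-\delta}^t\dot y-\tfrac12\Pi(\hat y-y)(t-\delta)+O(\theta).$$

By (18), the two middle terms have total norm at most

$$\Big(\frac\delta3+\frac16\Big)\max_{[t-2\delta,t]}|y|+O(\theta),$$

and $\delta/3+1/6\le1/4$. Lemma 2 and (18) now bound both $|y(t)|$ and $|\hat y(t)|$ by $4e^{-t/8}+O(\theta)$.

The mean of $\xi$ at time $H'$ is $A_2=A_1(1+O(\theta^3))$. Replacing $A_1$ by $A_2$ in (15) changes $y$ and $\hat y$ by $O(\theta^2)$. So, for a sufficiently small fixed $\theta$, the state is $(A_2,\zeta)$-aligned, and

$$|A_2|^2\ge\Big(1+\frac{\theta^2G}{2|\mathcal P|}\Big)|A|^2.$$

Repeat the schedule, the renaming and the averaging phase indefinitely. The modulus of the mean grows geometrically, so $|x(t)|$ is unbounded.

All switches occur at multiples of $T=\kappa\delta$. After $M$ repetitions the accumulated renaming is the identity. Thus the switching signal is periodic and uses finitely many graphs. ∎

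### 3.3. The Delay Margin

**Theorem 3.** *For each fixed $\kappa\ge0$, there is a constant $C_\kappa$ such that the margin of Definition 1 satisfies*

$$\tfrac1{16}(1-2b)^2\le\delta^*(b,\kappa)\le C_\kappa(1-2b)^2\qquad(0<b<1/2).$$

*Moreover, as $b\uparrow1/2$,*

$$\delta^*(b,\kappa)=\max\{1,\kappa\}\,(1-2b)^2+O_\kappa\big((1-2b)^3\big).\tag{19}$$

**Proof.** Put $\delta=\bar\kappa\varepsilon^2$. The left side of (5) is at most $1-s+\varepsilon+O_\kappa(\varepsilon^2)$. So (5) holds for $\varepsilon=s-C''s^2$, with a suitable constant $C''$ and small $s$.

For $\varepsilon=s+2Cs^2$ and small $s$, Theorem 2 applies with $\bar\kappa$ in place of $\kappa$. Its example has dwell time at least $\bar\kappa\delta\ge\kappa\delta$. Together with Remark 1, this proves (19).

For any $s\in(0,1)$, take $\delta=s^2/16$. Then $\rho\le5s/16$, and the left side of (5) is at most

$$1-s+s\Big(\frac18+\frac{5\sqrt5}{32}+\frac{25}{64}\Big)<1.$$

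This proves the global lower bound.

In view of (19), the global upper bound follows once we show that $\delta^*\le2$. Take two scalar agents with $a_{12}=a_{21}=1$, thresholds $b$, and costs $\frac12(x\mp A)^2$. Let $\tau(t)=t-\delta\lfloor t/\delta\rfloor$. By symmetry $x_2=-x_1$, and (4) gives $|x_1|\le2|\hat x_1|+\sqrt c$. Therefore

$$|x_1((k+1)\delta)|=|x_1(k\delta)-2\delta\hat x_1(k\delta)|\ge(\delta-1)|x_1(k\delta)|-\delta\sqrt c.$$

This sequence diverges when $\delta>2$ and $A$ is large. ∎

**Remark 3.** By (19), no condition of the form $b+C\delta<1/2$ guarantees convergence under switching, however large the constant $C$ is. This remains true when the dwell time is any fixed multiple of the delay bound.

## 4. Numerical Example

We evaluate Theorem 1 on the eight-agent example of [7]. The figures come from substitution into (5), not from simulation.

The proof of Theorem 1 needs the degree bound only to ensure that $I-L_k/\Delta$ has operator norm at most $1$. This is equivalent to $L_kL_k^T\le\Delta(L_k+L_k^T)$. For the three graphs of the example, [7] reports the least such constants as $1$, $1.791$ and $2.894$. We may therefore use $\Delta=2.9$, together with $m=16$, $\gamma=50$ and $\kappa=0$.

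The simulation in [7] uses $\beta=0.0023$ and $d=1.6\times10^{-5}$. Theorem 1 certifies the following larger values, with no bound on $\dot\tau$.

| Threshold $\beta$ | Delay bound $d$ | Left side of (5) |
|---|---|---|
| $0.0023$ | $1.1\times10^{-2}$ | $<0.92$ |
| $0.1$ | $2.7\times10^{-3}$ | $<0.88$ |

## 5. Conclusion

On switching, strongly connected, balanced digraphs, the event-triggered ZGS algorithm tolerates thresholds and delays that do not shrink with the size of the network. For a fixed ratio $\kappa$ of dwell time to delay, its normalized worst-case delay margin is quadratic in $1-2\beta\Delta$, with leading constant $\max\{1,\kappa\}$. The loss relative to a fixed graph arises because a delayed value is used with weights different from those against which it was tested. Delaying the weights as well restores a linear margin.

The examples of Theorem 2 use two-dimensional states and very many agents. We have not determined the margin for scalar states or for a fixed number of agents, and away from $\beta\Delta=1/2$ we have determined it only up to a factor depending on $\kappa$.
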